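# Pools of LLM Classifiers: Tight Bounds on Selection When No Classifier Is Below Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit of LLM classifiers can be no more accurate than the Bayes rule for its pool of classifiers. Khalaf et al. (2026) propose to choose this pool greedily by conditional mutual information. How many classifiers must we select to compete with the best $k$? We study binary classifiers that are independent given the prompt and at least as accurate as a fair coin on every prompt.

With exact information values and large $k$, the worst-case excess Bayes error of the greedy pool of size $m$ is $\Theta(\min\{1,k/(\sqrt m\log k)\})$. We also determine its dependence on the number of latent prompt types. We then bound every rule that selects from data. For large $k$, enough candidates and at most $2^{c\sqrt k}/m$ labeled prompts, each rule has worst-case excess error $\Omega(\min\{1,k/\sqrt m\})$. In particular, its pool of $ck^2$ classifiers can be nearly useless although some $k$ classifiers are nearly perfect. A reweighted-accuracy rule matches this bound with polynomial time and data.

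## 1 Introduction

Different models, rubrics and decoding settings give a practitioner many candidate classifiers for one task. Khalaf et al. (2026) treat these as noisy *instruments* and combine them in *circuits*, which decide adaptively whom to query and when to stop. Their dynamic program has $3^m$ states for a pool of $m$ instruments. Before a circuit can be built, a long list of candidates must therefore be reduced to a small pool.

Their Proposition 4 bounds the benefit of one more instrument by its conditional mutual information with the label. This leads them to add the most informative candidate repeatedly, and on four tasks two or three such additions recover the performance of the full pool. However, the proposition concerns one instrument at a time. Instruments that are individually almost worthless can be valuable together, because their agreement reveals which of them to trust. This raises the question:

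> *How large must a selected pool be to compete with the best pool of $k$ instruments?*

For arbitrary joint distributions, greedy selection has no guarantee: the label could be the parity of two answers. We therefore work under two assumptions from Khalaf et al. Measurements are independent given the prompt, and, as in their scaling analysis, no instrument is below chance on any prompt. Errors may still be strongly correlated across prompts, and mutual information need not be submodular.

We find that the answer is quadratic in $k$, up to logarithmic factors. This holds for the greedy rule with perfect knowledge of the task. It also holds for the best rule that learns from a training set of moderate size, whatever its running time.

**Contributions.** Under these two assumptions, we prove the following worst-case results on the Bayes error of the selected pool. The lower bounds require large $k$ and enough candidates.

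- **The exact rate of greedy selection.** To come within a small $\varepsilon$ of the best $k$ instruments, exact greedy selection needs $\Theta(k^2/(\varepsilon^2\log^2k))$ instruments. With $T\ge3$ latent prompt types, the answer is $\Theta(\varepsilon^{-2}k\min\{T/\log T,\ k/\log^2k\})$ (Theorem 1).

- **A lower bound for every selection rule.** With at most $2^{c\sqrt k}/m$ labeled prompts, every rule that selects $m$ instruments needs $m=\Omega(k^2/\varepsilon^2)$. This holds even if it is told each instrument's exact accuracy on each training prompt (Theorem 2).

- **A matching rule.** A simple rule attains $m=O(k^2/\varepsilon^2)$ from $O(m^2\log n)$ labeled prompts, where $n$ is the number of candidates (Theorem 3).

We also show that the exponent $\sqrt k$ is optimal up to a logarithmic factor for tasks with a constant embedding, and that the guarantee of Theorem 3 becomes impossible if accuracies may fall $O(1/k)$ below chance.

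## 2 Problem Formulation

Let $Z$ be a random prompt with label $Y=y(Z)\in\{-1,1\}$. There are $n\ge2$ candidate instruments. Instrument $i$ returns $X_i\in\{-1,1\}$, and its *advantage* on a prompt $z$ is
$$\delta_i(z)=2\Pr(X_i=Y\mid Z=z)-1 .$$
Repeated calls to a model are listed as separate instruments. A circuit sees the prompt through an embedding $V=\phi(Z)$, which need not determine the advantages. We call the joint distribution of these variables a *task*. Logarithms are natural.

**Assumption 1 (Conditional independence).** Given $Z$, the measurements $X_1,\dots,X_n$ are independent.

**Assumption 2 (No instrument below chance).** For all $i$ and $z$, $\delta_i(z)\ge0$.

Both assumptions hold throughout, except that Proposition 3 relaxes Assumption 2. The advantages may depend on the label and on one another in any way. A task has *at most $T$ types* if, given $V$, the vector $\delta(Z)$ takes at most $T$ values. We write $T=\infty$ for no restriction.

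**Definition 1 (Error of a pool).** For $S\subseteq[n]$, let
$$\mathsf E(S)=\min_f\Pr\big(f(V,X_S)\ne Y\big),\qquad \mathsf E_k^\star=\min_{|R|\le k}\mathsf E(R).$$
The *excess error* of $S$ is $\mathsf E(S)-\mathsf E_k^\star$.

The quantity $\mathsf E(S)$ is the error of the full-cost circuit of Khalaf et al. (2026, Proposition 3), averaged over prompts. A lower bound on it applies to every circuit built from $S$, at every query budget.

**Remark 1.** Our examples have a constant embedding and a uniform label independent of $\delta(Z)$. For convenience, they use some advantages equal to $1$. Multiplying all advantages by a number close enough to $1$ changes every error by arbitrarily little and preserves the strict comparisons in the proofs. The examples therefore also cover accuracies strictly below $1$.

## 3 Selecting Instrument Pools

We consider selection with full knowledge of the task and selection from labeled prompts.

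### 3.1 Greedy Selection by Information

Write $I_i(S)=I(Y;X_i\mid V,X_S)$. The *greedy rule* starts from $G_0=\varnothing$ and obtains $G_{t+1}$ by adding an instrument $i\notin G_t$ that maximizes $I_i(G_t)$. Ties are broken arbitrarily. This is the rule of Khalaf et al. (2026, Section 4.1) and Turkmen et al. (2026), with estimation error removed.

### 3.2 Selection from Labeled Prompts

**Definition 2 (Selection rule).** An *$(N,m)$-rule* receives $N$ independent copies of $(V,Y,\delta(Z),X_1,\dots,X_n)$ and returns a pool $\hat S$ with $|\hat S|\le m$. It may use randomness and unlimited computation.

Revealing $\delta(Z)$ makes our lower bound stronger, since it amounts to unlimited calls on each training prompt. The following rule uses only the label and one call per instrument. Let
$$F_S=Y\sum_{j\in S}X_j,\qquad w(t)=\frac1{(1+\max\{t,0\})^2},\qquad s_i(S)=\mathbb E\big[YX_i\,w(F_S/\sqrt m)\big].$$
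Here $F_S$ is the margin by which the current pool votes for the correct label. The score $s_i(S)$ measures the advantage of instrument $i$, discounting prompts on which that margin is already large.

The *margin rule* starts from the empty pool. At each of $m$ steps, it adds the unused instrument with the largest empirical score on the training set. It takes $O(Nmn)$ arithmetic operations.

## 4 Analysis of Pool Selection

We first determine the worst case of greedy selection, and then the best guarantee available from labeled prompts. The proofs are in Appendix B.

### 4.1 Fundamental Limits of Greedy Selection

For $k\ge2$ and $2\le T\le\infty$, define
$$\tau=\tau(k,T)=\min\Big\{\frac T{\log T},\ \frac k{\log^2k}\Big\},$$
where the first term is omitted if $T=\infty$. Our first result bounds the joint value of several instruments by their individual information gains.

**Proposition 1 (Gain from adding many instruments).** *For a task with at most $T$ types and disjoint pools $S,R$ with $|R|\le k$,*
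$$\mathsf E(S)-\mathsf E(S\cup R)\le6\sqrt{\tau\sum_{i\in R}I_i(S)} .$$

> **When is it safe to stop adding instruments?** If every remaining candidate has conditional information at most $\varepsilon^2/(36k\tau)$, then no $k$ further instruments can together reduce the error by more than $\varepsilon$.

Since the label carries at most one bit, the greedy rule soon reaches such a pool. The resulting guarantee is tight in all three parameters.

**Theorem 1 (Worst-case error of greedy selection).**

*(i) Let $k,T\ge2$ and $1\le m\le n$. Every task with at most $T$ types satisfies*
$$\mathsf E(G_m)-\mathsf E_k^\star\le5\sqrt{k\tau/m}.$$

*(ii) Let $k\ge100$, $T\ge3$ and $m\ge1$. There is a task with at most $T$ types and at most $m+k$ candidates on which, however ties are broken,*
$$\mathsf E(G_m)-\mathsf E_k^\star\ge10^{-4}\min\big\{1,\sqrt{k\tau/m}\big\}.$$

With a bounded number of types, a pool of size $O(k/\varepsilon^2)$ thus suffices. The overhead grows as $T/\log T$ until $T$ is about $k/\log k$. From then on, the worst-case excess error has order $\min\{1,k/(\sqrt m\log k)\}$.

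In the example for part (ii), each hard type has its own block of specialists. A whole block can be recognized by its agreement, but one specialist alone says very little. The greedy rule prefers a long list of weak instruments that are informative only on easy prompts.

### 4.2 Scaling Laws for Pools Selected from Data

With full knowledge of the task, exhaustive search finds the best pool. One might hope that a better search would also remove the quadratic overhead when the task is known only through data. The next theorem rules this out.

**Theorem 2 (Lower bound for every rule).** *For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. Let $N,m\ge1$, $k\ge1/c$, $n\ge km/c$ and $Nm\le2^{c\sqrt k}$. For every $(N,m)$-rule, there is a task with a constant embedding on which*
$$\mathbb E\big[\mathsf E(\hat S)\big]-\mathsf E_k^\star\ge\Big(\frac12-\eta\Big)\min\Big\{1,\frac{ck}{\sqrt m}\Big\}.$$
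*In particular, if $m\le c^2k^2$, then on this task $\mathsf E^\star_k\le\eta$ and $\mathbb E[\mathsf E(\hat S)]\ge\frac12-\eta$.*

The example has a core of about $k/2$ instruments and many other groups of the same size. The answers of the core leave a short list of explanations, each specifying a label and the instruments that knew it. Exactly one group can decide among these explanations. Until an explanation occurs twice in the training set, that group is statistically identical to the others.

**Theorem 3 (Guarantee for the margin rule).** *Let $1\le m\le n$ and $N\ge6m^2\log n$. For every task and every $k\ge1$, the margin rule satisfies*
$$\mathbb E\big[\mathsf E(\hat S)\big]-\mathsf E^\star_k\le\frac{721\,k}{\sqrt m}.$$

Together, the two theorems determine the minimax rate.

**Corollary 1 (Scaling law for pool size).** *Let $c$ be the constant of Theorem 2 for $\eta=1/4$. If $k\ge1/c$, $n\ge km/c$ and $6m^2\log n\le N\le2^{c\sqrt k}/m$, then, up to absolute constants,*
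$$\inf_{(N,m)\text{-rules}}\ \sup_{\text{tasks}}\ \Big(\mathbb E\big[\mathsf E(\hat S)\big]-\mathsf E_k^\star\Big)\asymp\min\Big\{1,\frac k{\sqrt m}\Big\}.$$

> **Can a better selection method keep the pool small?** Throughout this range of sample sizes, neither more data nor more computation improves the worst-case order. Even the factor $\log k$ gained by exact greedy selection cannot be recovered from the data.

We finish with two boundaries of this law. The first concerns the amount of data.

**Proposition 2 (Enough data removes the overhead).** *Let $1\le k\le n$ and $\varepsilon\in(0,1/2)$. There is an $(N,k)$-rule with*
$$N=O\Big(\varepsilon^{-2}\big[k\log n+(k+1)^{1+\sqrt{8k\log(2/\varepsilon)}}\big]\Big)$$
*whose expected excess error is at most $\varepsilon$ on every task with a constant embedding.*

For such tasks and fixed $\varepsilon$, the required pool size therefore falls from order $k^2$ to $k$ between $2^{\Omega(\sqrt k)}$ and $2^{O(\sqrt k\log k)}\log n$ labeled prompts. The second boundary concerns Assumption 2.

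**Proposition 3 (A small violation removes the guarantee).** *For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. Let $k\ge1/c$ and $1\le N\le2^{c\sqrt k}$, let $m\ge1$ be arbitrary, and let $n\ge km/c$. For every $(N,m)$-rule, there is a task satisfying Assumption 1, with all advantages at least $-1/(ck)$, on which $\mathsf E_k^\star\le\eta$ and $\mathbb E[\mathsf E(\hat S)]\ge\frac12-\eta$.*

## 5 Conclusion

For conditionally independent instruments that are never below chance, greedy selection by information has a guarantee that does not depend on the number of candidates. Its worst-case pool size is linear in $k$ when there are few prompt types and nearly quadratic when there are many. In the range of Corollary 1, quadratic size is necessary and sufficient for selection from data.

These results concern the best accuracy a pool permits. The upper bounds do not control query cost or the data needed to fit a circuit on the selected pool. The constants are not optimized, and the lower bounds do not conflict with the success of very small pools on particular benchmarks. The example in Theorem 2 also uses exponentially many types, so the minimax rate from data for a given $T$ remains open.

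## References

- Addario-Berry, Broutin, Devroye and Lugosi (2010). On combinatorial testing problems. *Annals of Statistics*.
- Amiridi, Kargas and Sidiropoulos (2020). Information-theoretic feature selection via tensor decomposition and submodularity. arXiv:2010.16181.
- Ben-Or and Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.
- Beraha, Metelli, Papini, Tirinzoni and Restelli (2019). Feature selection via mutual information: new theoretical insights. arXiv:1907.07384.
- Blanc, Lange and Tan (2020). Provable guarantees for decision tree induction: the agnostic setting. arXiv:2006.00743.
- Blum, Burch and Langford (1998). On learning monotone Boolean functions. *FOCS*.
- Brown, Pocock, Zhao and Luján (2012). Conditional likelihood maximisation: a unifying framework for information theoretic feature selection. *JMLR*.
- Bshouty and Tamon (1996). On the Fourier spectrum of monotone functions. *JACM*.
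- Freund (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- Kahn, Kalai and Linial (1988). The influence of variables on Boolean functions. *FOCS*.
- Kearns and Mansour (1999). On the boosting ability of top-down decision tree learning algorithms. *JCSS*.
- Khalaf, Vithana, Talreja, Jeong, Cadambe and Calmon (2026). Circuits of LLM classifiers. arXiv:2610.30076.
- Krause and Guestrin (2005). Near-optimal nonmyopic value of information in graphical models. *UAI*.
- Martínez-Muñoz, Hernández-Lobato and Suárez (2009). An analysis of ensemble pruning techniques based on ordered aggregation. *IEEE TPAMI*.
- Neoh, Teh, Chooi, Goldberg and Tambe (2026). Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588.
- Talagrand (1996). How much are increasing sets positively correlated? *Combinatorica*.
- Turkmen, Buyukates and Bastopcu (2026). Don't always pick the highest-performing model: an information theoretic view of LLM ensemble selection. arXiv:2602.08003.

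## Appendix A. Related Work

Our results draw on three areas: 1) ensemble selection, 2) information-based feature selection, and 3) monotone functions and combinatorial testing.

**Ensemble selection.** The closest works are Khalaf et al. (2026) and Turkmen et al. (2026), which both propose the greedy rule. The latter proves that the most accurate models form an optimal pool when errors are independent, and decomposes the information gain when they are correlated. Neoh et al. (2026) obtain $(1-1/e)$ guarantees for submodular ensemble objectives. To our knowledge, matching bounds on Bayes error under Assumptions 1 and 2 were not known. Reweighting examples by a vote margin comes from boosting (Freund, 1995), and margins have also been used to prune ensembles (Martínez-Muñoz et al., 2009). Our contribution for the margin rule is the comparison with the Bayes rule of any $k$ instruments.

**Information-based feature selection.** Brown et al. (2012) survey forward selection by conditional information. Beraha et al. (2019) bound the error caused by omitting a set of features by that set's *joint* conditional information, whereas Proposition 1 uses only single-instrument gains. Mutual information is submodular when features are independent given the *label* (Krause and Guestrin, 2005), which shared prompt difficulty generally violates. Amiridi et al. (2020) recover submodularity in latent-class models by maximizing information about the latent variable instead.

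**Monotone functions and combinatorial testing.** The entropy accounting in Theorem 1 follows the analysis of greedy decision trees by Kearns and Mansour (1999) and Blanc et al. (2020). The latter combine it with an influence inequality for monotone targets under product distributions, and also mislead greedy splitting with many weak variables. Our measurements follow a mixture of product distributions, and Lemma 1 takes the place of the influence inequality. Its logarithmic saving is analogous to that of Kahn et al. (1988), and our specialist blocks resemble the tribes of Ben-Or and Linial (1985).

The random sets in Theorem 2 are inspired by random monotone formulas (Talagrand, 1996; Blum et al., 1998). The $\sqrt k$ degree in Proposition 2 parallels Bshouty and Tamon (1996). Computing second moments through the overlap of two hidden sets is standard; see Addario-Berry et al. (2010).

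## Appendix B. Proofs

**Preliminaries.** We write $U$ for the uniform distribution on a sign cube and $\|\cdot\|$ for the Euclidean norm. Independent signs with mean vector $\delta$ have density $L_\delta(x)=\prod_i(1+\delta_ix_i)$ with respect to $U$, and
$$\mathbb E_U[L_\delta L_{\delta'}]=\prod_i(1+\delta_i\delta_i').\tag{1}$$

We use Hoeffding's inequality in the following form. A sum of at most $m$ independent centered variables, each confined to an interval of length $2$, is at least $a\ge0$ with probability at most $e^{-a^2/(2m)}$.

Assumptions 1 and 2 allow the following representation. Given $Z$, form a set $A$ of *experts* by including each $i$ independently with probability $\delta_i(Z)$. Experts answer $Y$, and all other instruments answer with independent fair signs.

### B.1 Proofs for Greedy Selection

We first show that a mixture with nonnegative advantages is close to uniform whenever its mean is small.

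**Lemma 1 (Distance from noise).** *Let $\delta$ be a random vector with at most $k$ coordinates, all in $[0,1]$, that takes at most $T$ values. Let $\mu=\mathbb E\delta$, and let $P$ have density $\mathbb E L_\delta$. Then $\mathrm{TV}(P,U)\le3\sqrt\tau\,\|\mu\|$.*

*Proof.* Fix $u>0$ and put $f=\mathbb E[\mathbf 1\{\|\delta\|^2\le u\}(L_\delta-1)]$. Let $\delta'$ be an independent copy of $\delta$. If both squared norms are at most $u$, then $0\le\langle\delta,\delta'\rangle\le u$, so
$$\prod_i(1+\delta_i\delta_i')-1\le e^{\langle\delta,\delta'\rangle}-1\le e^u\langle\delta,\delta'\rangle .$$
By (1) and nonnegativity, $\mathbb E_Uf^2\le e^u\,\mathbb E\langle\delta,\delta'\rangle=e^u\|\mu\|^2$. Since $\mathbb E_U|L_\delta-1|\le2$ for every $\delta$,
$$\mathrm{TV}(P,U)\le\Pr(\|\delta\|^2>u)+\tfrac12e^{u/2}\|\mu\|.\tag{2}$$

We bound the first term in two ways. First, $\mathbb E\|\delta\|^2\le\sum_i\mu_i\le\sqrt k\|\mu\|$. Taking $u=\frac12\log k$ and using Markov's inequality,
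$$\mathrm{TV}(P,U)\le\Big(\frac{2\sqrt k}{\log k}+\frac{k^{1/4}}2\Big)\|\mu\|\le\frac{3\sqrt k}{\log k}\|\mu\|,$$
because $\log k\le2k^{1/4}$.

Second, suppose $T<\infty$ and $\delta=\delta^{(t)}$ with probability $\pi_t$. The vectors $\pi_t\delta^{(t)}$ have nonnegative inner products and sum to $\mu$. Hence $\sum_t\|\pi_t\delta^{(t)}\|^2\le\|\mu\|^2$, and Cauchy–Schwarz gives $\mathbb E\|\delta\|\le\sqrt T\|\mu\|$. Taking $u=\frac12\log T$ in (2),
$$\mathrm{TV}(P,U)\le\Big(\sqrt{\frac{2T}{\log T}}+\frac{T^{1/4}}2\Big)\|\mu\|\le2\sqrt{\frac T{\log T}}\,\|\mu\|,$$
because $\log T\le\sqrt T$. ∎

**Proof of Proposition 1.** Condition on a state $s=(V,X_S)$. Let $q=\Pr(Y=1\mid s)$ and $e_s=\min\{q,1-q\}$. States with $e_s=0$ contribute nothing, so assume $e_s>0$.

Let $P_y$ be the law of $X_R$ given $s$ and $Y=y$. By Assumption 1, the conditional law of $yX_R$ is a mixture as in Lemma 1, with mean $\mu^y=\mathbb E[\delta_R(Z)\mid s,Y=y]\ge0$. Put $\Delta=\mu^++\mu^-$, the difference between the means of $P_+$ and $P_-$. Nonnegativity gives $\|\mu^+\|+\|\mu^-\|\le\sqrt2\|\Delta\|$. Observing $X_R$ reduces the conditional Bayes error by
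$$e_s-\sum_x\min\{qP_+(x),(1-q)P_-(x)\}\le e_s\,\mathrm{TV}(P_+,P_-)\le3\sqrt{2\tau}\,e_s\|\Delta\|.\tag{3}$$

By Pinsker's inequality, two signs whose means differ by $a$ have relative entropy at least $a^2/2$. Therefore
$$I(Y;X_i\mid s)\ge\tfrac12\big[q(1-q)^2+(1-q)q^2\big]\Delta_i^2=\tfrac12q(1-q)\Delta_i^2.\tag{4}$$
Since $e_s^2\le q(1-q)$, the right side of (3) is at most $6\sqrt{\tau\sum_{i\in R}I(Y;X_i\mid s)}$. Averaging over $s$ and applying Jensen's inequality proves the claim. ∎

**Proof of Theorem 1(i).** By the chain rule, the $m$ greedy gains sum to at most $\log2$. Thus some $t<m$ has $I_i(G_t)\le(\log2)/m$ for all $i\notin G_t$. Let $R^\star$ attain $\mathsf E^\star_k$. Adding instruments never increases $\mathsf E$, so Proposition 1 with $R=R^\star\setminus G_t$ gives
$$\mathsf E(G_m)\le\mathsf E(G_t)\le\mathsf E(G_t\cup R^\star)+6\sqrt{\frac{k\tau\log2}m}\le\mathsf E_k^\star+5\sqrt{\frac{k\tau}m}.\qquad∎$$

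**Proof of Theorem 1(ii).** Set
$$J=\min\Big\{T-2,\Big\lfloor\frac k{20\log k}\Big\rfloor\Big\},\qquad \ell=\Big\lfloor\frac{k-2}J\Big\rfloor,\qquad\beta=\sqrt{\frac{8\log(4J)}\ell},\qquad p=\min\Big\{\frac12,\frac J{30\beta\sqrt m}\Big\}.$$
For $k\ge100$, we have $J\ge1$, $4J\le k$ and $\ell\ge k/(2J)\ge10\log k$. In particular, $\beta\le1$.

The candidates are two *anchors*, $m$ *decoys*, and $J$ blocks of $\ell$ *specialists*. The embedding is constant. The label is uniform and independent of the type, which is drawn as follows.

| Type | Probability | Nonzero advantages |
|---|---|---|
| easy | $1/2$ | $1$ for anchors, $m^{-1/2}$ for decoys |
| $j\in[J]$ | $p/J$ | $\beta$ for block $j$ |
| blank | $1/2-p$ | none |

*The greedy rule never selects a specialist.* Let $S$ consist of fewer than $m$ anchors and decoys, so that some decoy is unused. Let $L_\pm$ be the density of $X_S$ with respect to $U$ on easy prompts with label $\pm1$. Then
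$$\Pr(X_S=x,Y=y)=\tfrac14U(x)\big(1+L_y(x)\big).$$
Given $(X_S,Y)$, type $j$ has probability at most $2p/J$. A sign with mean $a$ has entropy at least $\log 2-a^2$. Every specialist $i$ therefore satisfies
$$I_i(S)\le\log2-H(X_i\mid X_S,Y)\le\Big(\frac{2p\beta}J\Big)^2\le\frac1{225m}.$$

For an unused decoy $i$, the quantities in (4) satisfy $\Delta_i\ge m^{-1/2}L_+/(1+L_+)$ and
$$\Pr(X_S=x)\,q(1-q)=U(x)\frac{(1+L_+)(1+L_-)}{4(2+L_++L_-)}\ge\frac{U(x)}8.$$
By (1), $\mathbb E_UL_+^2\le4(1+1/m)^m\le4e$, so $\mathbb E_U(1+L_+)^2\le3+4e<14$. Using (4) and Cauchy–Schwarz,
$$I_i(S)\ge\frac1{16m}\mathbb E_U\Big[\frac{L_+^2}{(1+L_+)^2}\Big]\ge\frac1{16m}\cdot\frac{(\mathbb E_UL_+)^2}{\mathbb E_U(1+L_+)^2}>\frac1{224m}.$$
By induction, $G_m$ contains no specialist. Its answers are independent of $Y$ on prompts that are not easy, so $\mathsf E(G_m)\ge1/4$.

*The specialists are useful together.* Take the anchors and all specialists, which are at most $k$ instruments. If the anchors agree, output their answer. Otherwise, output the sign of the block sum with the largest absolute value.

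On type $j$, this second step is correct whenever $Y$ times the sum of block $j$ exceeds $\beta\ell/2$ and $Y$ times every other block sum exceeds $-\beta\ell/2$. By Hoeffding's inequality, it fails with probability at most $Je^{-\beta^2\ell/8}=1/4$. The predictor thus has error $0$ on easy prompts, $1/2$ on blank prompts, and at most $3/8$ on the others. Hence $\mathsf E^\star_k\le1/4-p/8$.

*The size of the gap.* If $J=T-2$, then $J\ge T/3$ and $\log(4J)\le2\log T$. Otherwise, $J\ge k/(40\log k)$ and $\log(4J)\le\log k$. In both cases $J/\log(4J)\ge\tau/40$, so
$$\Big(\frac J\beta\Big)^2\ge\frac{kJ}{16\log(4J)}\ge\frac{k\tau}{640}.$$
The excess error is at least $p/8\ge\min\{1/16,\ \sqrt{k\tau/m}/6240\}$. ∎

### B.2 Proof of the Lower Bound for Every Rule

We draw the task at random and prove the bound on average. It then holds for at least one task.

**Proof of Theorem 2.** Set $\zeta=\eta^2/25$, $d=6\log(1/\zeta)$, and
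$$h=\lfloor k/2\rfloor,\qquad b=\lfloor\sqrt{\zeta h}\rfloor,\qquad\rho=d/h,\qquad p=\min\{1,ck/\sqrt m\},$$
$$r=\lceil m/\zeta\rceil,\qquad M_1=\lfloor\zeta p2^b\rfloor,\qquad M_2=\lceil2^b/\zeta\rceil.$$
For $c$ small enough in terms of $\eta$, the hypotheses imply
$$\rho\le\tfrac14,\qquad\rho^2h\le1,\qquad2p^2\rho^2m\le\zeta,\qquad(r+1)h\le n,\qquad M_1\ge N^2/\zeta.\tag{5}$$
For the third inequality, use $p^2m\le c^2k^2$ and $\rho\le3d/k$. For the last, $p\ge m^{-1/2}$ gives $N^2/p\le(Nm)^2\le2^{2c\sqrt k}$, while $b\ge\frac12\sqrt{\zeta k}$ for large $k$.

*The random task.* Take disjoint sets $H_0,H_1,\dots,H_r$ of $h$ candidates each. We call $H_0$ the *core* and the others *groups*. Any remaining candidates always have advantage $0$. A *core sample* is a uniform $b$-element subset of $H_0$. A *group sample* from $H_g$ includes each element of $H_g$ independently with probability $\rho$.

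Draw $g^\star$ uniformly from $[r]$. Then draw two lists, with all entries independent:

- core samples $B_1,\dots,B_{M_1}$;
- pairs $(B'_v,D_v)$ for $v\le M_2$, each consisting of a core sample and an independent group sample from $H_{g^\star}$.

These choices fix the task. Its embedding is constant. Each prompt has a uniform label and an independent expert set $A$, generated as follows.

1. Declare each group *active* independently with probability $p$. Independently draw uniform indices $u\in[M_1]$ and $v\in[M_2]$.
2. If $H_{g^\star}$ is inactive, put $B_u$ in $A$. If it is active, put $B'_v\cup D_v$ in $A$.
3. Add a fresh group sample from every other active group.

The advantages are $\delta_i=\mathbf 1\{i\in A\}$, so both assumptions hold.

*Step 1: a good pool exists.* Use the pool $H_0\cup H_{g^\star}$. If some $B_u$ answers unanimously, output the answer of the first such set. Otherwise, do the same with the sets $B'_v\cup D_v$.

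The listed set that generated the prompt is unanimous and correct. Hence the second stage is reached only when $H_{g^\star}$ is active, and an error requires a listed set to be unanimously wrong. Given the prompt, the instruments err independently. Core instruments err with probability at most $1/2$, and group instruments with probability at most $2/3$; this slack is used for Proposition 3. Since $\mathbb E(2/3)^{|D_v|}=(1-\rho/3)^h\le\zeta^2$, a union bound gives
$$\mathbb E[\mathsf E^\star_k]\le M_12^{-b}+pM_22^{-b}\zeta^2\le3\zeta p.\tag{6}$$

*Step 2: the data do not locate it.* Let $\mathcal D$ be the event that the $N$ training prompts have distinct indices $u$ and distinct indices $v$. This event is independent of $g^\star$, the lists and the activity indicators. Since $M_2\ge M_1$, it fails with probability at most $N^2/M_1\le\zeta$.

Condition on $\mathcal D$ and $g^\star$, and average over the lists. No list entry is used twice, so the training prompts are independent. Each has a fresh core sample and, independently for every group, a fresh group sample with probability $p$. This distribution does not depend on $g^\star$. As $\hat S$ meets at most $m$ groups,
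$$\Pr(\hat S\cap H_{g^\star}\ne\varnothing)\le\zeta+m/r\le2\zeta.\tag{7}$$

*Step 3: every pool that misses the group is poor.* Fix the task and a pool $S$ with $|S|\le m$ and $S\cap H_{g^\star}=\varnothing$. Condition on $H_{g^\star}$ being active. The vector $YX_S$ is then independent of $Y$; call its law $P$. Every predictor has conditional error at least
$$\tfrac12-\mathrm{TV}(P,U)\ge\tfrac12\Big(1-\sqrt{\chi^2(P\|U)}\Big).$$

Define $\kappa=M_2^{-2}\sum_{v,v'}2^{|B'_v\cap B'_{v'}|}$, which does not depend on $S$. Let $A,A'$ be the expert sets of two independent prompts under this conditioning. By (1),
$$1+\chi^2(P\|U)=\mathbb E\,2^{|A\cap A'\cap S|}\le\kappa\prod_{g\in[r]\setminus\{g^\star\}}\Big(1+p^2\big[(1+\rho^2)^{|S\cap H_g|}-1\big]\Big).$$
Since $\rho^2h\le1$, the term in square brackets is at most $2\rho^2|S\cap H_g|$. By (5), the product is at most $e^{2p^2\rho^2m}\le e^\zeta$. Thus, simultaneously for all pools $S$ of size at most $m$,
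$$\mathsf E(S)\ge\frac p2\Big(1-\sqrt{\kappa e^\zeta-1}-\mathbf 1\{S\cap H_{g^\star}\ne\varnothing\}\Big).\tag{8}$$

For independent core samples $B,B'$,
$$\mathbb E\,2^{|B\cap B'|}=\sum_{C\subseteq H_0}\Pr(C\subseteq B)^2\le\Big(1+\frac{b^2}{h^2}\Big)^h\le e^\zeta.$$
The diagonal terms of $\kappa$ contribute $2^b/M_2\le\zeta$. As $\zeta\le1/100$, we obtain
$$\mathbb E[\kappa e^\zeta-1]\le(\zeta+e^\zeta)e^\zeta-1\le4\zeta.$$

Combining this with (6), (7), (8) and Jensen's inequality,
$$\mathbb E\big[\mathsf E(\hat S)-\mathsf E^\star_k\big]\ge p\Big(\frac12-\sqrt\zeta-4\zeta\Big)\ge p\Big(\frac12-\eta\Big).$$
Some task therefore satisfies this inequality. When $p=1$, the last claim of the theorem follows because all Bayes errors lie in $[0,1/2]$. ∎

**Proof of Proposition 3.** Use the same construction with $p=1$, but give every non-expert in $H_1,\dots,H_r$ advantage $-\rho/(1-\rho)$. For small $c$, this is at least both $-1/3$ and $-1/(ck)$. All inequalities in (5) except the third still hold.

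Step 1 is unchanged, since group instruments err with probability at most $2/3$. Step 2 is unchanged, since the advantages are a function of $A$ that does not involve $g^\star$.

In each group other than $H_{g^\star}$, the advantages are independent and have mean $\rho-\rho=0$. By (1), each such group contributes a factor of exactly $1$ to the second moment in Step 3. Hence $1+\chi^2(P\|U)\le\kappa$ for every $m$, and the rest of the proof applies. ∎

### B.3 Proofs of the Upper Bounds from Labeled Prompts

The best pool may combine its answers in a complicated way that the training set does not reveal. The next lemma shows that a threshold on a simple vote can stand in for the instruments we failed to select. Write $t_S=|A\cap S|/\sqrt m$.

**Lemma 2 (Replacing missing instruments by a vote).** *If $|S|<m$ and $|R|\le\sqrt m$, then*
$$\mathsf E(S)\le\mathsf E(R)+36\sum_{i\in R\setminus S}\mathbb E\big[\mathbf 1\{i\in A\}\,w(t_S)\big].$$

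*Proof.* Let $f$ be a Bayes rule for $R$. Given $(V,X_{R\cap S})$, let $\alpha$ be the probability that $f$ outputs $1$ when $X_{R\setminus S}$ is replaced by independent fair signs.

Put $W=\Theta+\sum_{i\in S\setminus R}X_i$, where $\Theta$ is independent and uniform on $[-1,1]$. Let $W_0$ be the same sum with fair signs in place of the measurements. Since $W_0$ has a continuous distribution, we can choose $\theta=\theta(V,X_{R\cap S})$ with $\Pr(W_0>\theta)=\alpha$. Let $g=1$ if $W>\theta$, and $g=-1$ otherwise. This is a randomized predictor based on $(V,X_S)$, so its error is at least $\mathsf E(S)$.

Condition on $(Z,A,X_{R\cap S})$ and suppose $Y=1$. The case $Y=-1$ is symmetric, with $1-\alpha$ in place of $\alpha$. Let
$$j=|A\cap(R\setminus S)|,\qquad a=|A\cap(S\setminus R)|,\qquad u=a/\sqrt m .$$
Let $\Lambda$ be the conditional accuracy of $f$ minus that of $g$. It suffices to show that $\Lambda\le36j\,w(t_S)$.

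If $j=0$, then $f$ has accuracy exactly $\alpha$. As $W$ stochastically dominates $W_0$, the accuracy of $g$ is at least $\alpha$, and $\Lambda\le0$.

Now let $j\ge1$. The law of $X_{R\setminus S}$ has density at most $2^j$ with respect to $U$, so $f$ has accuracy at most $2^j\alpha$. If $\theta\ge a/2$, Hoeffding's inequality gives $\alpha\le e^{-u^2/8}$. If $\theta<a/2$, it shows that $g$ errs with probability at most $e^{-u^2/8}$, since $W$ has mean $a$. In both cases,
$$\Lambda\le\min\{1,2^je^{-u^2/8}\}.$$
If $u^2\le16j$, then $(2+u)^2\le36j$. If $u^2>16j$, then $u>4$ and
$$2^je^{-u^2/8}\le e^{-u^2/16}\le\frac{16}{u^2}\le\frac{36}{(2+u)^2}.$$
Thus $\Lambda\le36j/(2+u)^2$ in either case. Finally, $|R|\le\sqrt m$ gives $t_S\le u+1$, so $(2+u)^{-2}\le w(t_S)$. ∎

**Proof of Theorem 3.** The claim is trivial if $k>\sqrt m$, so assume $k\le\sqrt m$.

*Step 1: scores in terms of experts.* Fix $|S|<m$ and $i\notin S$. Given $(Z,A)$, the sign $YX_i$ is independent of $F_S$ and has mean $\mathbf 1\{i\in A\}$. Moreover, $F_S/\sqrt m=t_S+\xi$, where $\xi$ is conditionally symmetric with second moment at most $1$.

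With conditional probability at least $1/2$, we have $\xi\le0$ and hence $w(t_S+\xi)\ge w(t_S)$. In the other direction,
$$1+t_S\le\big(1+\max\{t_S+\xi,0\}\big)(1+|\xi|),$$
so $w(t_S+\xi)\le w(t_S)(1+|\xi|)^2$. The last factor has conditional mean at most $4$. Therefore
$$\tfrac12\,\mathbb E\big[\mathbf 1\{i\in A\}w(t_S)\big]\le s_i(S)\le4\,\mathbb E\big[\mathbf 1\{i\in A\}w(t_S)\big].\tag{9}$$

*Step 2: estimation.* There are at most $2n^m$ such pairs $(S,i)$. By Hoeffding's inequality, all their empirical scores are within $m^{-1/2}$ of the true scores, except with probability
$$4n^me^{-N/(2m)}\le4n^{-2m}\le1/m.$$
Fix a training set on which this holds. Let $i_1,\dots,i_m$ be the selected instruments, and let $S_l=\{i_1,\dots,i_l\}$. Expectations below are over a fresh prompt.

*Step 3: at some step all scores are small.* Each selected expert raises $|A\cap S_l|$ by one. Since $w$ is nonincreasing and $\int_0^\infty w=1$, the upper bound in (9) gives
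$$\sum_{l=1}^ms_{i_l}(S_{l-1})\le4\sum_{j\ge0}w(j/\sqrt m)\le4(1+\sqrt m)\le8\sqrt m.$$
Some $l$ therefore has $s_{i_l}(S_{l-1})\le8/\sqrt m$. Put $S=S_{l-1}$. Since $i_l$ had the largest empirical score, every $i\notin S$ has $s_i(S)\le10/\sqrt m$. The lower bound in (9) then gives
$$\mathbb E\big[\mathbf 1\{i\in A\}w(t_S)\big]\le\frac{20}{\sqrt m}\qquad\text{for all }i\notin S.$$

Applying Lemma 2 to an optimal pool of size at most $k$ yields
$$\mathsf E(\hat S)\le\mathsf E(S)\le\mathsf E_k^\star+\frac{720k}{\sqrt m}.$$
The exceptional training sets add at most $1/(2m)$ to the expectation. ∎

Corollary 1 follows from Theorems 2 and 3, since excess error never exceeds $1/2$.

**Proof of Proposition 2.** Let $a=\sqrt{2k\log(2/\varepsilon)}$. Define a class $\mathcal F$ of predictors as follows. A predictor chooses a pool $R$ of size $k$ and a polynomial in $X_R$ of degree at most $2a$. It outputs the majority answer if $|\sum_{i\in R}X_i|\ge a$, and the sign of the polynomial otherwise. These polynomials form a space of dimension at most $(k+1)^{2a}$ on $2^k$ points. By the Sauer–Shelah lemma,
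$$\log|\mathcal F|\le k\log n+(k+1)^{2a+1}.$$

Let $R$ be an optimal pool of size $k$, and let $\mathcal B$ be the event $|A\cap R|\le2a$. For each label $y$,
$$\Pr(Y=y,X_R=x,\mathcal B)=2^{-k}\,\mathbb E\Big[\mathbf 1\{Y=y,\mathcal B\}\prod_{i\in A\cap R}(1+yx_i)\Big]$$
is a polynomial in $x$ of degree at most $2a$. Let $g$ be the sign of the polynomial for $y=1$ minus that for $y=-1$. Then $g$ minimizes $\Pr(g(X_R)\ne Y,\mathcal B)$, so this probability is at most $\mathsf E_k^\star$.

Consider the member of $\mathcal F$ defined by $R$ and $g$. Except with probability $e^{-a^2/(2k)}=\varepsilon/2$, we have $\sum_{i\in R\setminus A}YX_i>-a$. In that case the majority answer is correct whenever it is used, and it is used whenever $\mathcal B$ fails. This member of $\mathcal F$ thus has error at most $\mathsf E_k^\star+\varepsilon/2$.

Minimize the training error over $\mathcal F$ and return the minimizer's pool. By Hoeffding's inequality and a union bound, $N=O(\varepsilon^{-2}\log(2|\mathcal F|))$ prompts bring the minimizer's expected error within $\varepsilon/2$ of the best in $\mathcal F$. The Bayes error of its pool is no larger than its own error, so $\mathbb E[\mathsf E(\hat S)]\le\mathsf E_k^\star+\varepsilon$. ∎
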